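# Separating Lifted TSP Inequalities by Placing Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carr proved that, for fixed $k$, the triangular liftings of $k$-node TSP inequalities can be separated exactly in polynomial time. We prove both forms of his theorem by one short argument. Instead of choosing coefficients subject to triangle inequalities, we place the nodes in $\mathbf{R}^k$ and read off the coefficients as distances in the maximum norm. Only $k$ of the nodes are subject to any constraint.

Like Carr's proof, ours enumerates backbones and uses the polynomial solvability of linear programming. When the inequality being lifted is a positive combination of cuts from two laminar families, as a comb inequality is, we show that minimum cuts can replace linear programming.

**Key words:** traveling salesman problem, separation, node lifting, metric extension.

## 1 Introduction

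Let $K_n=(V,E)$ be the complete graph on $n\ge 3$ nodes, with costs on its edges. The *traveling salesman problem* (TSP) asks for a cheapest Hamilton cycle. For $W\subset V$, write $\delta(W)$ for the set of edges with exactly one end in $W$, and for $F\subseteq E$ write $x(F)=\sum_{e\in F}x_e$. The incidence vectors of Hamilton cycles are the integer solutions of

$$
\begin{array}{ll}
x(\delta(v))=2 & \text{for all } v\in V,\\
x(\delta(W))\ge 2 & \text{for all } \emptyset\ne W\subsetneq V,\\
x_e\ge 0 & \text{for all } e\in E.
\end{array}\tag{1}
$$

A cutting plane method solves a linear relaxation of this system, obtains a rational point $x^*\ge0$, and looks for a valid inequality that $x^*$ violates. To *separate* a class of inequalities is to find a violated member of the class, or to report correctly that there is none.

Polynomial separation algorithms are known for the subtour constraints in (1), for the 2-matching inequalities [13], and for bipartition inequalities with a fixed number of handles and teeth [4]. Finet and Drouin-Touchette [6] recently showed that separating combs with arbitrarily many teeth is NP-hard.

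Carr obtained general results for classes defined by the node lifting of Naddef and Rinaldi [12]; see [2], [3] and [5]. The main result of [2] has two forms, both for fixed $k$. One can separate in polynomial time the simultaneous triangular liftings of a given simple $k$-node inequality [2, Theorem 8]. One can also separate those of all $k$-node inequalities whose coefficients obey the triangle inequality [2, Theorem 10]. For each choice of $k$ nodes, called a backbone, Carr optimizes over a polyhedron defined by $\Theta(n^3)$ triangle inequalities.

In this paper we dispense with that polyhedron. The separation problem for a backbone becomes the minimization of a sum of norms, in which the other $n-k$ nodes move freely. The whole proof consists of Theorems 2 and 3, and it covers both forms of the result. The embedding we use is Fréchet's [7]. Treating metric extension as a location problem is familiar in multiflow theory, notably from the work of Karzanov [9] and Hirai [8]. What we add is the application to Carr's theorem.

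The gain is limited. Carr's proof, the simplest known to us, is already short, and we keep its two tools, enumeration and linear programming. We simplify the problem that is solved at each backbone. We obtain a proof with more elementary tools only for the cut-based inequalities of Section 5, which is not needed for the main theorem.

## 2 Triangular Lifting

By a *metric* we mean a symmetric nonnegative array with zero diagonal that obeys the triangle inequality. Distinct nodes may be at distance zero. We identify a metric $d$ on $V$ with the coefficient vector of $dx=\sum_{uv\in E}d_{uv}x_{uv}$.

Fix $k$ with $2\le k\le n$, and let $c$ be a metric on $\{1,\dots,k\}$. The inequality $cx\ge c_0$ is *valid on $k$ nodes* if every cyclic ordering of $\{1,\dots,k\}$ has $c$-length at least $c_0$. For example, the six-node comb inequality is

$$x(\delta\{1,2,3\})+x(\delta\{1,4\})+x(\delta\{2,5\})+x(\delta\{3,6\})\ge10. \tag{2}$$

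Its first set is the *handle*, and the other three are the *teeth*.

A *backbone* is a list $(b_1,\dots,b_k)$ of distinct nodes of $V$. A *lifting* of $c$ at this backbone is a metric $d$ on $V$ such that

$$d_{b_ib_j}=c_{ij}\qquad\text{for all } i,j. \tag{3}$$

The inequalities $dx\ge c_0$ obtained in this way are the simultaneous triangular liftings of $cx\ge c_0$. As in the separation theorems of [2], every metric satisfying (3) is admitted, whether or not the right-hand side could be raised.

The separation argument does not use the following fact from [12], but it is the reason these inequalities serve as cutting planes.

**Theorem 1** *If $cx\ge c_0$ is valid on $k$ nodes and $d$ is a lifting of the metric $c$, then every Hamilton cycle of $K_n$ satisfies $dx\ge c_0$.*

**Proof:** The backbone nodes divide the cycle into $k$ paths. Each path has $d$-length at least the distance between its ends. By (3), these $k$ distances add up to the $c$-length of a cyclic ordering. $\square$

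Now fix a number $c_0$ and a nonempty rational polyhedron $P$ of metrics $c$ for which $cx\ge c_0$ is valid on $k$ nodes. Let $C(P)$ be the class of all inequalities $dx\ge c_0$ in which $d$ is a lifting of some $c\in P$ at some backbone. Both of Carr's classes have this form.

(i) Let $cx\geq c_0$ be a simple inequality in tight triangular form, scaled to be rational, and let $P=\{c\}$. Then $C(P)$ is the class $C$ of [2, Theorem 8]. Letting the backbone vary accounts for the isomorphic copies of the inequality. The only property of its form that we use is that $c$ is a metric.

(ii) Let $c_0=2$, and let $P$ consist of all metrics under which every cyclic ordering has length at least $2$. Then $C(P)$ is the class $C(k)$ of [2, Theorem 10].

In both cases $P$ is described by a finite linear system that does not depend on $n$.

## 3 Lifting by Placement

Let $\|\cdot\|$ be the maximum norm on $\mathbf{R}^k$, and fix a backbone. A *placement* of $c$ assigns a point $p_v\in\mathbf{R}^k$ to every node $v\in V$, subject only to

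$$p_{b_i}=(c_{i1},\dots,c_{ik})\qquad\text{for } i=1,\dots,k. \tag{4}$$

It defines a metric on $V$ by

$$d^p_{uv}=\|p_u-p_v\|. \tag{5}$$

In the comb (2), for instance, node 1 sits at $(0,2,2,1,3,3)$. Placing a new node at the same point makes it a copy of node 1, which is a 0 node-lifting. Placing it at $(1,1,1,2,2,2)$ puts it at distance 1 from nodes $1,2,3$ and at distance 2 from nodes $4,5,6$. This adds it to the handle and to no tooth.

The next theorem says that placements give all the liftings we need.

**Theorem 2** *Let $c$ be a metric on $\{1,\dots,k\}$. For every placement $p$ of $c$, the metric $d^p$ is a lifting of $c$. For every lifting $d$ of $c$, there is a placement $p$ of $c$ with $d^p\le d$.*

**Proof:** In any metric $d$, the triangle inequality gives

$$|d_{uw}-d_{vw}|\le d_{uv},\qquad\text{with equality when } w=v. \tag{6}$$

Applied to $c$, this says that rows $i$ and $j$ of $c$ are at distance exactly $c_{ij}$ in the maximum norm. Hence $d^p$ satisfies (3).

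Given a lifting $d$, put $p_v=(d_{vb_1},\dots,d_{vb_k})$. This is a placement by (3), and $d^p\le d$ by (6). $\square$

## 4 Separating Inequalities

Let $x^*\ge0$ be the point to be separated, and let $E^*=\{e\in E: x^*_e>0\}$. All members of $C(P)$ have the same right-hand side, so a *most violated* member is one that minimizes $dx^*$.

We use one outside result, due to Khachiyan [11]: if a rational linear program is feasible and its objective is bounded, then an optimal solution can be found in time polynomial in the encoding length of the program.

**Theorem 3** *Fix $k$ and $P$. Given a rational $x^*\ge0$, a most violated member of $C(P)$ can be found in polynomial time. In particular, Carr's classes $C$ and $C(k)$ can be separated in polynomial time for fixed $k$.*

**Proof:** Fix a backbone. Since $x^*\ge0$, Theorem 2 shows that minimizing $dx^*$ over the liftings of members of $P$ amounts to solving

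$$\text{minimize}\quad\sum_{uv\in E^*}x^*_{uv}\,\|p_u-p_v\|\quad\text{over all } c\in P\text{ and all placements } p \text{ of } c, \tag{7}$$

and that an optimal placement $p$ yields an optimal lifting $d^p$.

Replace each norm in (7) by a variable $z_{uv}$, constrained by

$$-z_{uv}\le (p_u)_i-(p_v)_i\le z_{uv}\qquad\text{for } i=1,\dots,k.$$

Since (4) is linear in $c$ and $p$, this turns (7) into a linear program of polynomial size. It is feasible because $P\neq\emptyset$, and its objective is nonnegative. It can therefore be solved in polynomial time.

Do this for each of the at most $n^k$ backbones, and keep a placement $p$ of least value. Then $d^px\ge c_0$ is a most violated member of $C(P)$. If $x^*$ satisfies it, then $x^*$ satisfies the whole class. $\square$

For fixed $k$ and $P$, each linear program has $O(n+|E^*|)$ variables and constraints. The coefficients of edges outside $E^*$ are supplied afterwards by (5). Carr also reduces the computation to $E^*$, by a constraint generation procedure with its own correctness proof [2, Theorem 11]. Here the reduction needs no further argument.

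## 5 Liftings of Cut-Based Inequalities

For many familiar inequalities, we can place the nodes in a product of two trees instead of in $\mathbf{R}^k$. The optimization then splits into minimum cut problems.

Write $\delta^W$ for the incidence vector of the cut $\delta(W)$; it is a metric. A family of sets is *laminar* if any two members are nested or disjoint. Throughout this section we assume that

$$c=\sum_{H\in L_1\cup L_2}\alpha_H\,\delta^H,\qquad \alpha_H>0, \tag{8}$$

where $L_1$ and $L_2$ are laminar families of nonempty proper subsets of $\{1,\dots,k\}$ with no member in common. Comb, clique tree and bipartition inequalities have this form, with the handles in one family and the teeth in the other.

We do not claim Theorems 4 and 5 as new results about metrics. Theorem 4 is an instance of extension into a hyperconvex space [1]. The formula in Theorem 5 also follows from the locking theorem of Karzanov and Lomonosov [10]; see [9] for related results. We give direct proofs.

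For $s=1,2$, build a rooted tree $Y_s$ with a root and one further vertex for each $H\in L_s$. An edge $e_H$ of length $\alpha_H$ joins $H$ to the smallest member of $L_s$ that strictly contains it, or to the root if there is none. Put each $i\in\{1,\dots,k\}$ at the smallest member of $L_s$ containing it, or at the root if there is none. Then $i$ lies below $e_H$ exactly when $i\in H$.

Regard the edges as line segments. Give $Y=Y_1\times Y_2$ the distance $\rho$ obtained by adding the distances in the two trees. Each $i$ now has a position $q_i\in Y$, and (8) says that $\rho(q_i,q_j)=c_{ij}$.

**Theorem 4** *If $c$ has the form (8) and $d$ is a lifting of $c$, then there are points $p_v\in Y$, for $v\in V$, such that $p_{b_i}=q_i$ for all $i$ and $\rho(p_u,p_v)\le d_{uv}$ for all $u,v$.*

**Proof:** Start with the backbone and place the other nodes one at a time. Suppose the nodes of $U$ have been placed with the required property, and let $w$ be the next node. Since $Y$ is compact, some $y=(y_1,y_2)\in Y$ minimizes

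$$f(y)=\max_{u\in U}\ \bigl(\rho(y,p_u)-d_{uw}\bigr).$$

If $f(y)\le0$, we take $p_w=y$.

Suppose instead that $f(y)>0$, and let $A$ be the set of nodes attaining the maximum. For all $u,v\in A$, possibly equal,

$$\rho(y,p_u)+\rho(y,p_v)>d_{uw}+d_{vw}\ge d_{uv}\ge\rho(p_u,p_v). \tag{9}$$

Call a component of $Y_s\setminus\{y_s\}$ a *branch* of $Y_s$, and say that it contains $u$ if it contains the $s$-th coordinate of $p_u$. By (9), in at least one of the trees the path between the positions of $u$ and $v$ avoids $y_s$. So any two nodes of $A$, equal or not, share a branch.

We claim that a single branch contains all of $A$. Suppose not. Take $u\in A$ in a branch $R$, say of $Y_1$, and take $v\in A$ outside $R$. Then $u$ and $v$ share a branch $R'$ of $Y_2$. Take $t\in A$ outside $R'$. It must share a branch of $Y_1$ with $u$, and also with $v$. This puts $v$ in $R$, a contradiction.

Move the appropriate coordinate of $y$ slightly into the branch containing $A$. This lowers every term of $f$ that attained the maximum, and the other terms stay below the old maximum. That contradicts the choice of $y$. $\square$

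Given a backbone, say that $W\subset V$ *extends* $H$ if $\{i: b_i\in W\}=H$. Put

$$\mu_H=\min\{x^*(\delta(W)) : W\text{ extends } H\}.$$

Finding $\mu_H$ and a minimizing set takes one minimum cut computation.

**Theorem 5** *Let $c$ have the form (8), and let $x^*\ge0$. At each backbone, the minimum of $dx^*$ over all liftings $d$ of $c$ is $\sum_H\alpha_H\mu_H$. Hence, for a fixed rational $c$ of this form, $C(\{c\})$ can be separated with $O(n^k)$ minimum cut computations.*

**Proof:** For each $H$, choose a set $W_H$ attaining $\mu_H$. Then $\sum_H\alpha_H\delta^{W_H}$ is a lifting of $c$ with the stated value.

Conversely, let $d$ be any lifting, and place the nodes as in Theorem 4. For $H\in L_s$ and $0<\theta<\alpha_H$, consider the point of $e_H$ at distance $\theta$ from its upper end. Let $W_H(\theta)$ be the set of nodes whose position in $Y_s$ is at or below this point. This set extends $H$.

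The distance between two positions in a tree is the total length of the set of points separating them. Therefore, coordinate by coordinate,

$$d\ \ge\ \sum_{H}\int_0^{\alpha_H}\delta^{W_H(\theta)}\,d\theta. \tag{10}$$

Taking the inner product with $x^*\ge0$ gives $dx^*\ge\sum_H\alpha_H\mu_H$. The last assertion follows by trying every backbone. $\square$

Carr [4] already separated bipartition inequalities with a fixed number of handles and teeth by maximum flows. Theorem 5 shows that flows suffice for their triangular liftings as well.

Section 4 of [2] leaves open whether simultaneous lifting of the three-tooth comb can produce something other than combs. The following theorem shows that it produces nothing stronger.

**Theorem 6** *Every simultaneous triangular lifting of (2) is implied by the three-tooth comb inequalities on $V$ together with $x\ge0$.*

**Proof:** Take $L_1=\{H\}$ and $L_2=\{T_1,T_2,T_3\}$, the handle and the teeth of (2), with all weights equal to 1. Fix $0<\theta<1$.

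The tree $Y_2$ is a star, so the three sets $W_{T_j}(\theta)$ are pairwise disjoint. The set $W_{T_j}(\theta)$ contains $b_j$, which is in $W_H(\theta)$, and $b_{j+3}$, which is not. These four sets therefore form a three-tooth comb.

Only finitely many combs occur as $\theta$ varies. By (10), $d$ dominates a convex combination of their coefficient vectors, and each of their inequalities has right-hand side 10. $\square$

## 6 Conclusion

Both forms of Carr's theorem follow from the observation that a lifting can be replaced, without increasing any coefficient, by the metric that compares each node's distances to the backbone. This leaves the location problem (7), whose only constraints concern the backbone.

Two questions remain. The first is whether linear programming can be avoided for all the classes in Theorem 3, as it can under assumption (8). Restricting attention to 0 node-liftings will not do this: Carr [2] exhibits a point that violates a lifting of the Petersen inequality while satisfying all of its 0 node-liftings. The second is whether the enumeration of $O(n^k)$ backbones can be substantially shortened. Our argument does nothing to reduce that cost.
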